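\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ipr}{\mathrm{IPR}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\bT}{\mathbf T}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Gaussian fluctuations of the inverse participation ratio\\ for the Laplacian on random regular graphs}
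\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limiting fluctuations of the inverse participation ratio (IPR) of Laplacian eigenvectors on a uniformly random regular graph with $n$ vertices and fixed degree $d\ge3$. Near any fixed energy in the interior of the spectrum, the values of $\sqrt n(\ipr-3)$ for consecutive eigenvectors converge in distribution to independent centered Gaussians, independent of the eigenvalues. Their variance is $24$ times the sum of the fourth powers of the spherical function of the $d$-regular tree, and so exceeds the value $24$ of a uniform vector on the sphere. It follows that the histogram over all modes of one graph converges in probability to an explicit mixture of Gaussians, and that with probability tending to one, $n$ times the variance across modes is at least $24(1+(2d-1)/d^2)-o(1)$. We do not prove convergence of that variance itself. The proof takes the local law and the recent bulk universality results as inputs.
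\end{abstract}

\section{Introduction}

A normal mode of a disordered medium may fill the whole sample or be trapped in a small part of it. For a unit vector $u$ on $n$ sites, the two cases are commonly told apart by the inverse participation ratio $\ipr(u)=n\sum_x u(x)^4$. In an extended phase with time reversal symmetry, its leading value is often just the Gaussian fourth moment $3$, which says nothing about the medium. The geometry is expected to appear in the variation of the IPR from one mode to the next \cite{FM}.

Random regular graphs are a natural place to test this expectation. Clark and Del Maestro \cite{CD} diagonalized large ensembles of them and compared the modes with a uniform vector on the sphere orthogonal to the constants. For that vector they computed the mean and variance of the IPR,
\begin{equation}\label{sphere}
3-\frac6{n+1}\qquad\text{and}\qquad\frac{24n(n-2)(n-3)}{(n+5)(n+3)(n+1)^2}\sim\frac{24}n .
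\end{equation}
Their data agreed with the mean but not with the variance. They found an excess that depends on the degree and does not disappear as $n$ grows, and they discussed rare localized modes and incomplete sampling as possible causes.

The mean is now understood. Bourgade, Huang and Yau \cite{BHY} proved asymptotic normality of eigenvector entries for polynomially growing degree. For fixed degree, Backhausz and Szegedy \cite{BS} showed that an eigenvector looks locally like a Gaussian wave on the tree \cite{Elon}, with variance between $0$ and $1$. Huang and Yau \cite{HY} proved delocalization. He, Huang and Wang \cite{HHW} and, independently, OpenAI \cite{OAI} recently proved bulk universality of the eigenvalues together with Gaussian moment estimates for the eigenvectors. In particular \cite{HHW} gives $\ipr=3+O(n^{-\chi})$ in the bulk for some $\chi>0$. The fluctuations in \eqref{sphere} have size $n^{-1/2}$, and to our knowledge neither their order nor their law was known for these graphs.

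In this paper we find both, for every fixed degree and every fixed energy inside the spectrum. The excess variance seen in \cite{CD} turns out to be present in typical modes of typical graphs. Its size is the one that the Breuer--Major formula \cite{BM} would give if a whole eigenvector were a Gaussian wave. The work lies in justifying this at a precision far beyond local convergence.

The proof has two parts. We first treat Gaussian superpositions of about $n^{1/2+\varepsilon}$ eigenvectors, and carry their central limit theorem down to superpositions of boundedly many. We then show that, as far as the IPR can detect, the eigenbasis is invariant under rotations that mix neighboring modes. Several tools are borrowed. The analogy between edge switchings and Dyson Brownian motion is from \cite{BHKY}, and moving the spectral parameter along a characteristic is familiar from that setting \cite{HL}. Directed edge amplitudes appear in \cite{An}. The one-switching equation for the Stieltjes transform, and the use of a microscopic limit with Gaussian marks, follow \cite{HHW,OAI}.

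Section~\ref{s:lap} collects the facts about the Laplacian that we use, and Section~\ref{s:ipr} states the results. Sections~\ref{s:waves} and~\ref{s:rot} contain the two parts of the proof. Section~\ref{s:comp} derives the consequences for the quantities measured in \cite{CD}. Two appendices supply the estimates needed in Section~\ref{s:waves}.

\section{The Graph Laplacian}\label{s:lap}

Fix $d\ge3$. Let $\cG$ be uniform among simple $d$-regular graphs on $n$ labelled vertices, with $dn$ even, and let $A$ be its adjacency matrix. The Laplacian $d-A$ has the same eigenvectors as $A$, and we measure energy by the eigenvalue of $A$. Let $\Pi$ project onto the vectors with zero sum. Let $u_k$ be a real orthonormal eigenbasis of that subspace, with eigenvalues $\lambda_k$, and put
\[
G(z)=\Pi(A-z)^{-1},\qquad m_n(z)=n^{-1}\tr G(z).
\]

For nonreal $z$, let $\zeta=\zeta(z)$ solve $\zeta^{-1}+(d-1)\zeta=z$ with $|\zeta|<(d-1)^{-1/2}$, and put $m=-\zeta/(1-\zeta^2)$. The Green function of the $d$-regular tree at distance $r$ is $m\zeta^r$. For $|E|<2\sqrt{d-1}$, its imaginary part at $E+\ii0$ is $\pi\rho(E)\omega_E(r)$. Here
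\[
\rho(E)=\frac{d\sqrt{4(d-1)-E^2}}{2\pi(d^2-E^2)}
\]
is the Kesten--McKay density, and the spherical function $\omega_E$ is given by
\[
\omega_E(0)=1,\qquad\omega_E(1)=E/d,\qquad(d-1)\omega_E(r+1)=E\omega_E(r)-\omega_E(r-1).
\]
We fix such an $E$. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on $d$, $E$ and other fixed parameters. A \emph{bounded combination} is a linear combination with $O(1)$ terms and $O(1)$ coefficients.

\subsection{Known spectral results}

Fix a sufficiently small $c>0$ and let $r_0=\lceil c\log_{d-1}n\rceil+2$. Call a cycle \emph{short} if its length is at most $r_0$. Let $\cT$ be the event that no connected subgraph with at most $r_0$ edges has more edges than vertices, and that for each $r\le r_0$ there are at most $(\log n)^2(d-1)^r$ cycles of length $r$. First moment bounds in the configuration model give $\PP(\cT)\to1$.

\begin{theorem}[\cite{HY,HMY}]\label{t:local}
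There is $b>0$ such that for every $\alpha>0$ the following hold on an event $\Omega\subset\cT$, with $\PP(\cT\setminus\Omega)=O(n^{-p})$ for every $p$. First, $\max_k|\lambda_k|\le2\sqrt{d-1}+o(1)$. Second, let $|\re z-E|\le2\im z$ and $n\im z\ge n^\alpha$, and put $e=n^{-b}+(n\im z)^{-1/3}$. Then
\[
|m_n-m|\lesssim e,\qquad|G_{xy}|\lesssim(d-1)^{-\dist(x,y)/2}+e .
\]
If the ball of radius $r$ about $x$ is a tree, then also $|G_{xy}-m\zeta^{\dist(x,y)}|\lesssim(d-1)^{-r/2}+e$.
\end{theorem}

The first statement is \cite[Theorem 1.1]{HMY} with the remark following it. The second is \cite[Theorem 4.2]{HY}, restated in \cite[Theorem 3.6]{HYnotes}. Both are stated conditionally on a tree-like event that contains $\cT$. The approximation to $G_{xy}$ given there is $m\sum\zeta^{\mathrm{length}}$, summed over non-backtracking walks from $x$ to $y$ in a neighborhood with at most one cycle. There are at most two such walks of each length, which gives the form above.

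\begin{theorem}[{\cite[Theorems 1.1, 1.2 and Corollary 1.3]{HHW}}]\label{t:HHW}
Let $(a_1,a_2)$ be a uniform oriented edge of $\cG$. Compare the pairs $\sqrt n\,(u_k(a_1),u_k(a_2))$, conditionally on $\cG$, with independent centered Gaussian pairs having variances $1$ and correlation $\lambda_k/d$.
\begin{itemize}
\item[(i)] The points $n\rho(E)(\lambda_k-E)$ converge in distribution to the $\mathrm{Sine}_1$ process of intensity one.
\item[(ii)] Fix a compact interval in $(-2\sqrt{d-1},2\sqrt{d-1})$ with $E$ in its interior. For some $b>0$, on an event $\Xi$ of probability $1-O(n^{-b})$, all mixed fourth moments of the pairs with $\lambda_k$ in this interval are within $O(n^{-b})$ of the Gaussian ones.
\item[(iii)] The joint law of any fixed number of pairs with $|\lambda_k-E|=o(1)$ converges in probability to the Gaussian law, uniformly in their choice.
\end{itemize}
\end{theorem}

The first and second moments agree with the Gaussian ones exactly. We take one small $b$ for both theorems, with $b\le c/6$ and $b\le1/100$, and set
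\[
\gamma=b/100,\qquad\alpha=b/200 .
\]
A last parameter $\varepsilon>0$ will be much smaller than $\gamma$. The constant in an exponent $O(\varepsilon)$ is absolute.

\subsection{Switchings}

Sample two independent uniform oriented edges $(a_1,a_2)$ and $(a_3,a_4)$, and write $\E_a$, $\PP_a$ for averages over this choice. The choice is \emph{valid} if the four vertices are distinct and span no other edge. In that case let $\cG'$ be the graph in which the two edges are replaced by $(a_1,a_4)$ and $(a_3,a_2)$. Primes refer to $\cG'$. On valid choices, the map
\begin{equation}\label{inv}
(\cG,a_1,a_2,a_3,a_4)\longmapsto(\cG',a_1,a_4,a_3,a_2)
\end{equation}
is a measure preserving involution.

Call the second edge \emph{remote} if it is farther than $r_0$ from the first edge and from every short cycle. On $\cT$, given the first edge, this fails with probability $O(n^{-9/10})$. A switching with a remote edge is valid and preserves $\cT$. Indeed, take a connected subgraph of $\cG'$ with at most $r_0$ edges and minimum degree two. A non-backtracking walk in it that leaves a new edge through $a_3$ or $a_4$ must close a short cycle of $\cG$ or reach another $a_i$, and remoteness excludes both. So the subgraph contains no new edge.

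The graphs from which some switching leads into $\cT\setminus\Omega$ have probability $O(n^{-p})$ for every $p$. All our observables are polynomially bounded, so we ignore these graphs and regard remote switchings as preserving $\Omega$.

Let $B=(\delta_{a_1},\dots,\delta_{a_4})$, and let $S,S'$ be the permutation matrices of $(12)(34)$ and $(14)(32)$. Then $A'-A=B(S'-S)B^{\top}$. We call $G(z)\delta_{a_i}$ an \emph{endpoint vector}, and define
\[
g=B^{\top}GB,\qquad\Delta=g-m(I+\zeta S),\qquad\Phi=(\varphi_1,\dots,\varphi_4)=GB(I-\zeta S).
\]
The primed versions use $G'$ and $S'$. On the tree, $\varphi_1=G(\delta_{a_1}-\zeta\delta_{a_2})$ is supported on the $a_1$ side of the edge. The next lemma says that it hardly notices what is attached on the other side.

\begin{lemma}\label{l:switch}
For a valid switching,
\begin{equation}\label{dG}
G'-G=-(1-\zeta^2)^{-1}\Phi'(S'-S)\Phi^{\top}.
\end{equation}
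If $\|\Delta\|$ is small, then $\Phi'=\Phi(I+O(\|\Delta\|))$, $\|\Delta'\|\lesssim\|\Delta\|$, and
\begin{equation}\label{dDelta}
(I-\zeta S')\Delta'(I-\zeta S')=(I-\zeta S)\Delta(I-\zeta S)+O(\|\Delta\|^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $G-G'=G'B(S'-S)B^{\top}G$ and $(I-\zeta S)^{-1}=(I+\zeta S)/(1-\zeta^2)$. Hence $(I-\zeta S')^{-1}(S'-S)(I-\zeta S)^{-1}=(S'-S)/(1-\zeta^2)$, which proves \eqref{dG}. Since $m(I+\zeta S)=-\zeta(I-\zeta S)^{-1}$,
\[
\Phi=G'B[I+(S'-S)g](I-\zeta S)=G'B[I-\zeta S'+O(\|\Delta\|)].
\]
This gives the claim on $\Phi'$, and multiplying by $B^{\top}$ gives the claim on $\Delta'$. Finally,
\begin{equation}\label{gg}
g-g'=g'(S'-S)g
\end{equation}
also holds for the tree values. Subtracting the two identities gives \eqref{dDelta}.
\end{proof}

We also need a multilinear form of the Ihara--Bass relation. Let $H$ be a $j$-linear map, $2\le j\le4$, and fix $z_1,\dots,z_j$. Put $\tau=\prod_i\zeta(z_i)$ and $H_y=H(G(z_1)\delta_y,\dots,G(z_j)\delta_y)$. A \emph{mixed term} of the edge $(a_1,a_2)$ is a value $H(\varphi_{i_1}(z_1),\dots,\varphi_{i_j}(z_j))$ with $\{i_1,\dots,i_j\}=\{1,2\}$.

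\begin{lemma}\label{l:IB}
Each value $H(G(z_1)\delta_{y_1},\dots,G(z_j)\delta_{y_j})$ with all $y_i\in\{a_1,a_2\}$ is a bounded combination of $H_{a_1}$, $H_{a_2}$ and mixed terms. Up to a bounded combination of mixed terms of the edges at $y$,
\begin{equation}\label{IB}
\bigl[(1+(d-1)\tau^2-\tau A)H\bigr]_y=(1-\tau^2)\,m(z_1)\,H(\Pi\delta_y,G(z_2)\delta_y,\dots,G(z_j)\delta_y).
\end{equation}
On $\Omega$, the operator on the left has a bounded inverse on the zero-sum subspaces of $\ell^2$ and $\ell^4$. On constants it acts as $(1-\tau)(1-(d-1)\tau)$.
\end{lemma}

\begin{proof}
Substitute $G\delta_{a_1}=(\varphi_1+\zeta\varphi_2)/(1-\zeta^2)$ and its counterpart for $a_2$. Let $P_1,P_2$ be the two unmixed terms divided by $\prod_i(1-\zeta(z_i)^2)$. Modulo mixed terms, $H_{a_1}=P_1+\tau P_2$ and $H_{a_2}=\tau P_1+P_2$, which proves the first claim. Write $\zeta_1=\zeta(z_1)$. The value with $a_2$ in the first slot and $a_1$ elsewhere is, modulo mixed terms,
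\[
\zeta_1P_1+\frac\tau{\zeta_1}P_2=\frac{(\zeta_1-\tau^2/\zeta_1)H_{a_1}+\tau(\zeta_1^{-1}-\zeta_1)H_{a_2}}{1-\tau^2}.
\]
Summing over the neighbors $a_2$ of $y=a_1$ and using $GA=zG+\Pi$ gives \eqref{IB}.

The inverse on zero-sum vectors is $(1-\tau^2)^{-1}\sum_k\tau^kA_k$, where $A_k$ counts non-backtracking walks of length $k$. The norm of $A_k\Pi$ is $O((d-1)^k)$ on $\ell^\infty$, and $O((d-1)^{3k/4})$ on $\ell^2$ by Theorem~\ref{t:local}. As $|\tau|\le(d-1)^{-1}$, interpolation shows that the series converges on both spaces.
\end{proof}

\section{The Inverse Participation Ratio}\label{s:ipr}

Put $X_k=\sqrt n\,(\ipr(u_k)-3)$ and
\begin{equation}\label{sigma}
\sigma^2(E)=24\Bigl(1+\sum_{r\ge1}d(d-1)^{r-1}\omega_E(r)^4\Bigr).
\end{equation}
The series converges because $|\omega_E(r)|\le(r+1)(d-1)^{-r/2}$.

\begin{theorem}\label{t:main}
Fix $d\ge3$ and $|E|<2\sqrt{d-1}$. Label the eigenvalues so that $\dots\le\lambda_0<E\le\lambda_1\le\cdots$. As $n\to\infty$, the sequence $\bigl(n\rho(E)(\lambda_k-E),X_k\bigr)_{k\in\mathbb Z}$ converges in finite dimensional distributions. In the limit, the first coordinates form the $\mathrm{Sine}_1$ process. The second coordinates are independent $\mathcal N(0,\sigma^2(E))$ variables, independent of that process.
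\end{theorem}

\begin{theorem}\label{t:hist}
Fix $d\ge3$. The measure $(n-1)^{-1}\sum_k\delta_{(\lambda_k,X_k)}$ converges weakly in probability to the law of $(\lambda,\sigma(\lambda)\mathsf g)$, where $\lambda$ has density $\rho$ and $\mathsf g$ is an independent standard Gaussian.
\end{theorem}

As in \cite{CD}, we regard the IPR as a polynomial. We have $X_k=F(\sqrt n\,u_k)$, where
\[
F(v)=n^{-1/2}\Bigl(\sum_xv_x^4-\frac3n|v|^4\Bigr)=T(v,v,v,v)
\]
and $T$ is a symmetric four-linear form, extended complex linearly. A matrix in place of two arguments denotes contraction, so that $T(ww'^{\top},\cdot,\cdot)=T(w,w',\cdot,\cdot)$.

The form $T$ does not depend on the graph. Consequently each error caused by a switching is again a value of $T$, with a small coefficient. Errors are therefore relative to the quantity under study. This is why inputs of accuracy $n^{-b}$ can resolve fluctuations of size $n^{-1/2}$.

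\section{Analysis of the IPR on Gaussian Superpositions}\label{s:waves}

\subsection{Waves and a switching process}

Let $K$ lie between a large constant $K_*$ and $K_0=n^{1/2+\varepsilon}$. Define
\[
\cZ(K)=\{E+\ii K/n+z:|\re z|\le\im z\},\qquad D=\sup_{z\in\cZ(K)}\|\Delta(z)\|.
\]
The \emph{scale} of $z$ is $\kappa(z)=n\min(|\im z|,1)$. Endpoint vectors will have spectral parameters in $\cZ(K)$ or its complex conjugate. A \emph{wave} is a real vector which, given the graph, is centered Gaussian with covariance
\begin{equation}\label{cov}
C=\sum_{i=1}^4\theta_i\im G(z_i),\qquad\theta_i\in[0,1],\quad z_i\in\cZ(K),
\end{equation}
where the $\theta_i$ and $z_i$ are deterministic. We write $v_z$ for a wave with covariance $\im G(z)$, and $\E_v$ for the average over waves.

We run a Markov process on graphs in which $K$ itself is the clock, decreasing from $K_0$ at unit speed. The initial graph is uniform. Switchings are proposed at rate $1/\beta_0$, where $\beta_0=(4/d)\sqrt{4(d-1)-E^2}$. A proposal is \emph{accepted} if it is valid, $\cG,\cG'\in\Omega$, and $\min(D,D')\le K^{-\gamma}$. By Lemma~\ref{l:switch}, $D$ and $D'$ are then both $O(K^{-\gamma})$. The rule is invariant under \eqref{inv}, so the graph is uniform at all times.

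For $K>n^\alpha$ let $\cA_K$ be the event that the graph lies in $\Omega$. For $K\le n^\alpha$ we require in addition that at every time $K'\in[K,n^\alpha]$ the graph lies in $\Xi$ and satisfies
\begin{equation}\label{mgood}
\sup_{\cZ(K')}|m_n-m|\le K'^{-2\gamma}.
\end{equation}
At time $K$, write $\E_K[\,\cdot\,]=\E[\one_{\cA_K}\,\cdot\,]$ and $\|Y\|_K=(\E_K|Y|^2)^{1/2}$. These averages include freshly sampled edges and waves. Our control parameter is
\[
N^2=N(K)^2=1+\sup_{\text{waves }v}\|F(v)\|_K^2 .
\]
By multilinearity and polarization, the value of $T$ on four waves, any two of which are equal or independent, has norm $O(N)$.

Three elementary facts convert other arguments of $T$ into waves. For a linear map $\Lambda$ from $\mathbb C^n$ to a Hilbert space, not depending on the sampled edges,
\begin{align}
\|\Lambda(\im G(z))^{1/2}h\|^2&\le|h|^2\,\E_v\|\Lambda v_z\|^2,\label{CS}\\
\E_a\|\Lambda G(z)\delta_{a_i}\|^2&=(n\im z)^{-1}\,\E_v\|\Lambda v_z\|^2 .\label{Ward}
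\end{align}
Next put $z_j=z+\ii(2^j-1)\im z$, stopping at the first index $j_*$ with $\im z_{j_*}\ge1$. Then
\begin{equation}\label{dyadic}
G(z)\delta_y=\sum_{j<j_*}\bigl(G(z_j)-G(z_{j+1})\bigr)\delta_y+G(z_{j_*})\delta_y .
\end{equation}
By the resolvent identity, the $j$th term is $(\im G(z_j))^{1/2}h_j$ with $|h_j|^2\le1+\sup_{\cZ(K)}\im G_{yy}$.

\subsection{Estimates at the sampled edges}

We study $\Psi(C)=\E_vf(\cF)$ in two cases.
\begin{itemize}
\item[(I)] $f(x)=x^2$ and $\cF=F(v)$, with any covariance \eqref{cov}.
\item[(II)] $f\in C_c^\infty(\R)$ and $\cF=\sum_{l\le k}t_lF(v^l)$, where $t\ne0$ is fixed and the $v^l$ are independent waves with covariance $C=\im G(E+\ii K/n)$.
\end{itemize}
In case (I) we set $k=t_1=1$. Put $R=1+(\E_v\cF^2)^{1/2}$, so that $\|R\|_K\lesssim N$. Let
\[
\ell_j=\max\bigl(\E_v|T(w_1,\dots,w_j,v,\dots,v)|^2\bigr)^{1/2},\qquad\ell_*=\ell_2+\ell_3+\ell_4,\qquad\ell=\ell_1+\ell_* .
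\]
The maximum is over endpoint vectors at the points $z_i$ of $C$ and their conjugates. By \eqref{Ward}, $\|\ell_1\|_K\lesssim K^{-1/2}N$.

\begin{lemma}\label{l:edge}
The following hold for $K_*\le K\le K_0$.
\begin{itemize}
\item[(a)] On $\cA_K$, $\E_aD^2\lesssim K^{-4\gamma}$ and $\PP_a(\mathrm{reject})\lesssim K^{-2\gamma}$.
\item[(b)] $\|\ell_*/(1+D)\|_K\lesssim K^{-1+O(\varepsilon)}N$. If $K\le n^\alpha$, a value of $T$ on endpoint vectors and waves, with an endpoint vector of scale at least $L$ among them, has norm $O\bigl((L^{-1/2+O(\varepsilon)}+n^{-3\alpha})N\bigr)$ after division by $1+D$.
\item[(c)] $\E_K[\one_{\mathrm{reject}}\ell_1^2]\lesssim K^{-1-\gamma}N^2$. In case (II) the same bound holds for $\E_K[\ell_1^2\,\one(\ell_1>K^{-2\gamma}R)]$.
\item[(d)] For endpoint vectors, $\|\E_aT(w_1,w_2,w_3,w_4)\|_K\lesssim K^{-2+O(\varepsilon)}N$, provided that $K\le n^\alpha$ or that the $w_i$ do not all belong to the same sampled edge.
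\item[(e)] If $Y$ is $G(z)$ or $(\im z)G(z)^2$, then $\|T(Y,v,v)\|_K\lesssim n^{2\varepsilon}N$.
\item[(f)] $\PP(\cA_K^c)\lesssim K^{-1/4}+o(1)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{l:start}
We have $N(K_0)\lesssim1$. For $z=E+\ii K_0/n$, the conditional law of $F(v_z)$ given $\cG$ converges in probability to $\mathcal N(0,(\pi\rho(E))^4\sigma^2(E))$.
\end{lemma}

These lemmas are proved in Appendices~\ref{a:edge} and~\ref{a:start}.

\subsection{Descent to bounded scales}

\begin{proposition}\label{p:waves}
Uniformly in $K_*\le K\le K_0$ we have $N(K)\lesssim1$, and in case (II)
\[
\E f(\cF)=\E f\bigl((\pi\rho(E))^2\sigma(E)|t|\,\mathsf g\bigr)+O(K^{-\gamma/10})+o(1).
\]
\end{proposition}

\begin{proof}
Let the points $z_i$ move down at speed $1/n$, so that they stay in $\cZ(K)$. We claim that in both cases the drift of $\Psi$ has $\E_K$-average $O(K^{-1-\gamma/10}N^2)$.

\emph{Expansion of one jump.} On acceptance, Lemma~\ref{l:switch} gives $\delta C:=C'-C=\mathsf W\mathsf B\mathsf W^{\top}$. The columns of $\mathsf W$ are real and imaginary parts of endpoint vectors, and $\mathsf B$ is a bounded symmetric matrix of bounded dimension. Split $\mathsf B$ into its positive and negative parts. For $0\le\theta\le1$ the identity
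\[
(C+\theta\,\delta C)+\theta\,\mathsf W\mathsf B_-\mathsf W^{\top}=C+\theta\,\mathsf W\mathsf B_+\mathsf W^{\top}
\]
couples a Gaussian vector $v_\theta$ of covariance $C+\theta\,\delta C$ to $v$, so that
\begin{equation}\label{couple}
v_\theta=v+\mathsf Wh,\qquad\text{with all moments of $h$ bounded.}
\end{equation}
All $L^p$ norms of a Gaussian polynomial of bounded degree are equivalent. By H\"older's inequality, the following therefore hold in every $L^p$ over the waves. The change of $\cF$ from $v$ to $v_\theta$ is $O(\ell)$. Its first derivatives at $v_\theta$ along endpoint vectors are $O(\ell)$, and its higher ones are $O(\ell_*)$.

The derivative of $\Psi$ at $C$ in the direction $Y$ is
\[
\cL(Y)=\frac12\sum_l\sum_{x,y}Y_{xy}\,\E_v\frac{\partial^2f(\cF)}{\partial v^l_x\,\partial v^l_y}.
\]
Put $\varrho=(\sum_lt_l)\,\E_vf'(\cF)=O(R)$, and define $\mathcal R$ by
\begin{equation}\label{Taylor}
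\Psi(C')-\Psi(C)=\cL(\delta C)+3\varrho\,T(\delta C,\delta C)+\mathcal R .
\end{equation}
The second derivative in $\theta$ involves four derivatives of $f(\cF)$. The displayed quartic term is the part in which all four fall on $\cF$, with $f'$ evaluated at $\theta=0$. Thus $|\mathcal R|\lesssim\ell\ell_*$ in case (I).

In case (II) the same expansion gives $|\mathcal R|\lesssim\ell\ell_*+\ell^3$ when $\ell\le1$. Using only the first derivative in $\theta$ gives a second bound,
\[
|\mathcal R|\lesssim\mathsf p^{1/2}(\ell_*+\ell^2),\qquad\mathsf p=\sup_\theta\PP_v\bigl(\cF(v_\theta)\in\operatorname{supp}f\bigr).
\]
Suppose first that $\ell\le2K^{-2\gamma}R$. If $R\le K^\gamma$ we use the first bound. If $R>K^\gamma$, then $\cF(v_\theta)$ has $L^2$ norm $\gtrsim R$, and the Carbery--Wright inequality \cite{CW} gives $\mathsf p\lesssim R^{-1/4}$. Suppose next that $\ell>2K^{-2\gamma}R$. Then $\ell_*\le K^{2\gamma}\ell\ell_*$ and $\ell^2\lesssim\ell\ell_*+\ell_1^2\,\one(\ell_1>K^{-2\gamma}R)$. In all cases
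\[
|\mathcal R|\lesssim K^{2\gamma}\ell\ell_*+K^{-\gamma/8}(\ell_*+\ell^2)+\ell_1^2\,\one(\ell_1>K^{-2\gamma}R).
\]
By Lemma~\ref{l:edge}(b,c), the remainder contributes $O(K^{-1-\gamma/10}N^2)$ in both cases.

\emph{The linear term.} For endpoint vectors, $|\cL(ww'^{\top})|\lesssim R\ell_*+\ell_1^2$. Lemma~\ref{l:edge}(a--c) and Cauchy--Schwarz in the edges give
\begin{equation}\label{err}
\E_K\bigl[(K^{-\gamma}\one_{\mathrm{accept}}+\one_{\mathrm{reject}})(R\ell_*+\ell_1^2)\bigr]\lesssim K^{-1-\gamma+O(\varepsilon)}N^2 .
\end{equation}
We may therefore replace $\Phi'$ by $\Phi$ in \eqref{dG} and drop the acceptance indicator. The two edges are independent and $\E_a\varphi_i=0$, so
\[
-\frac{\E_a\Phi(S'-S)\Phi^{\top}}{1-\zeta^2}=\frac{4\,G[(1+\zeta^2)A/d-2\zeta]G}{n(1-\zeta^2)}=\frac{\beta(z)G^2+O(1)G}n,
\]
where $\beta(z)=(4/d)(\zeta^{-1}-(d-1)\zeta)=\ii\beta_0+O(\im z)$. The motion of $z$ contributes $-\ii G^2/n$ to the drift of $G$, and this cancels the main term at rate $1/\beta_0$. What remains is $n^{-1}$ times a bounded combination of $G$ and $(\im z)G^2$. Its contribution to the $f'$ part of $\cL$ is bounded by Lemma~\ref{l:edge}(e). For the $f''$ part we use $|G(z)|\lesssim\sum_j\im G(z_j)$, with $z_j$ as in \eqref{dyadic}. The total is $O(n^{-1+2\varepsilon}N^2)$, which is small enough because $K\le K_0$.

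\emph{The quartic term.} By \eqref{err} we may again replace $\Phi'$ by $\Phi$. We obtain a bounded deterministic combination of terms
\[
\E_K\bigl[\one_{\mathrm{accept}}\,\varrho\,T(\varphi_i(z),\varphi_j(z),\varphi_{i'}(\tilde z),\varphi_{j'}(\tilde z))\bigr],
\]
where each of $\{i,j\}$ and $\{i',j'\}$ is a pair of $S$ or of $S'$. When Lemma~\ref{l:edge}(d) applies, we drop the indicator by \eqref{err} and are done. Otherwise $K>n^\alpha$ and, say, $\{i,j\}=\{i',j'\}=\{1,2\}$. In this range $\E_K$ is the uniform measure restricted to $\Omega$, so we can apply \eqref{inv}. It turns $\varrho,\varphi_1,\varphi_2$ into $\varrho',\varphi_1',\varphi_4'$. Since $|\varrho'-\varrho|\lesssim\ell$, removing the primes costs $O(\ell\ell_*+K^{-\gamma}R\ell_*)$. Now $\varphi_1$ and $\varphi_4$ belong to different edges, and Lemma~\ref{l:edge}(d) applies. This proves the claim.

\emph{Conclusion.} Apply Dynkin's formula up to the time when $\cA_K$ first fails. In case (I), $\Psi\ge0$, so
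\[
N(K)^2\le N(K_0)^2+O(1)\int_K^{K_0}s^{-1-\gamma/10}N(s)^2\,ds .
\]
Lemma~\ref{l:start} and Gronwall's inequality give $N\lesssim1$. In case (II), $\Psi$ is bounded, so its mean changes by $O(K^{-\gamma/10}+\PP(\cA_K^c))$ between times $K_0$ and $K$. Lemmas~\ref{l:edge}(f) and~\ref{l:start} finish the proof.
\end{proof}

\section{From Superpositions to Eigenvectors}\label{s:rot}

Proposition~\ref{p:waves} describes a typical direction in a narrow spectral window. We must still show that an eigenvector is such a direction.

\subsection{The microscopic limit}

Let $x_k=n(\lambda_k-E)$ and $V_k=\pm\sqrt n\,u_k$, with independent uniform signs. Perform one switching, with no acceptance test. It is valid with probability $1-O(1/n)$. The eigenvectors of $\cG'$ receive their own independent signs. Put
\[
p=\delta_{a_1}-\delta_{a_3},\qquad q=\delta_{a_2}-\delta_{a_4},\qquad U=2^{-1/2}(p+q,\ p-q),\qquad J=\diag(1,-1).
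\]
Then $A'=A-UJU^{\top}$. Define $Y_k=U^{\top}V_k\in\R^2$ and
\[
s(\xi)=m_n(E+\xi/n),\qquad W(\xi)=G(E+\xi/n)U=\sum_k\frac{V_kY_k^{\top}}{x_k-\xi},\qquad M(\xi)=U^{\top}W(\xi).
\]
The primed objects use the same $U$. By \eqref{inv} they have asymptotically the same law as the unprimed ones, with the columns of $U$ exchanged. The resolvent identity and the eigenvalue equations give
\begin{gather}
M'=J(J-M)^{-1}J-J,\qquad s'-s=-\partial_\xi\log\det(J-M),\label{MM}\\
V_k'=W(x_k')JY_k',\qquad V_i=-W'(x_i)JY_i,\label{VV}
\end{gather}
the latter at eigenvalues not shared by the two graphs. Let $\bT$ be the array $T(V_i,V_j,V_k,V_l)$, and let
\[
W^L(\xi)=\sum_{|x_k|\le L^2}V_kY_k^{\top}\Bigl(\frac1{x_k-\xi}-\frac1{x_k-\ii L}\Bigr).
\]

\begin{lemma}\label{l:trunc}
Each entry of $\bT$ is tight. Consider a value of $T$ whose arguments are vectors $V_k$ with fixed indices and columns of matrices $W(\xi_j)$. The effect of replacing each $W$ by $W^L$ tends to zero in probability as $n\to\infty$ and then $L\to\infty$. This is uniform over bounded $\xi_j$ that keep a fixed distance from the points $x_k$.
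\end{lemma}

\begin{proof}
Fix a large $K$ and work on $\cA_K\cap\{D\le1\}$, which has probability at least $1-O(K^{-\gamma})-o(1)$. Write $z_\kappa=E+\ii\kappa/n$. If $|x_k|\le\kappa$ and $\kappa\ge K$, then $V_k=(\im G(z_\kappa))^{1/2}h$ with $|h|^2\le2\kappa$. Tightness follows from \eqref{CS} and $N\lesssim1$.

The difference $W(\xi)-W^L(\xi)$ is $W(\ii L)$ plus the omitted terms of the sum defining $W^L$. The columns of $W(\ii L)$ are combinations of endpoint vectors of scale $L$. For dyadic $\kappa\gtrsim L^2$, the omitted terms with $|x_k|\asymp\kappa$ add up to $(\im G(z_\kappa))^{1/2}h$ with $|h|\lesssim L/\kappa$, because $\im G_{a_ia_i}(z_\kappa)\lesssim1$.

Expand the effect of the replacement so that every term contains a difference $W-W^L$ and no $W^L$. Write each remaining $W$ as $W^K+(W-W^K)$. By \eqref{CS} and Lemma~\ref{l:edge}(b), every term is $O(L^{-1/3})+o(1)$ in probability, for fixed $K$.
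\end{proof}

The functions $s$ and $M$ map the upper half plane to values with nonnegative imaginary part, and they are tight by Lemma~\ref{l:edge}(a,f). Pass to a subsequence along which $(x,s,Y,M,\bT)$ and its primed version converge jointly. In the rest of this subsection and in the next, these letters denote the limits.

By Theorem~\ref{t:HHW}, the $x_k$ are distinct. The $Y_k$ are independent Gaussians with covariance $\Sigma=2(I+EJ/d)$, independent of $(x,s,\bT)$. The functions $s$ and $M$ are meromorphic, with spectral measures $\sum\delta_{x_k}$ and $\sum Y_kY_k^{\top}\delta_{x_k}$. The variance bound \eqref{var} of Appendix~\ref{a:edge} controls the distant terms and gives
\begin{equation}\label{Mseries}
M(\xi)=s(\xi)\Sigma+\frac2dJ+\sum_k\frac{Y_kY_k^{\top}-\Sigma}{x_k-\xi}.
\end{equation}

Put $Z=(x,s,Y)$. By \eqref{MM} and \eqref{Mseries}, $Z$ determines $Z'$ up to the independent signs of the $Y_k'$, and conversely. Let $\mu_{x,s}$ be the conditional law of $\bT$ given $(x,s)$. It follows that
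\begin{equation}\label{condlaw}
\text{given $(Z,Z')$, the array $\bT$ has law $\mu_{x,s}$ and $\bT'$ has law $\mu_{x',s'}$.}
\end{equation}

The configurations $x$ and $x'$ are almost surely disjoint. Indeed, the residue of $\det(J-M)$ at $x_i$ is a quadratic form in $Y_i$, whose coefficients are independent of $Y_i$ and almost surely not all zero. So $x_i$ is a pole of the determinant, and \eqref{MM} shows that it is not a pole of $s'$.

By Lemma~\ref{l:trunc}, the form $\bT$ extends to the formal vectors $W(\xi)$, as a locally uniform limit in probability of finite sums. Through \eqref{VV} it extends to the $V_k'$. Starting from $\bT'$ gives the same form on the span of all $V_i$ and $V_k'$, since both extensions are limits of values of $T$.

\subsection{Rotation invariance}

\begin{proposition}\label{p:rot}
Almost surely, $\mu_{x,s}$ is invariant under every orthogonal transformation of finitely many of the $V_k$.
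\end{proposition}

\begin{proof}
Because of the random signs, $\mu_{x',s'}$ is invariant under $V_k'\mapsto-V_k'$. Make this change in $\bT'$ while keeping $(Z,Z')$ fixed. By \eqref{condlaw} the joint law is unchanged. By \eqref{VV}, the effect on $\bT$ is the substitution
\begin{equation}\label{reflect}
V_i\longmapsto V_i-2\vartheta_iV_k',\qquad\vartheta_i=\frac{Y_i^{\top}JY_k'}{x_i-x_k'}.
\end{equation}
Hence for almost every $Z$ and every $k$, the reflection \eqref{reflect} preserves $\mu_{x,s}$. The reflection depends on $Y$, whereas $\mu_{x,s}$ does not. We now vary $Y$.

Let $\mathcal I=\{i,i+1\}$. Let $M^\circ$ and $W^\circ$ be $M$ and $W$ with the pole terms indexed by $\mathcal I$ removed. By \eqref{Mseries} and Lemma~\ref{l:trunc}, neither $M^\circ$ nor the values of $\bT$ on $W^\circ$ and the $V_j$ depend on $Y_i,Y_{i+1}$. All of them are analytic near each point of $(x_i,x_{i+1})$. By Fubini's theorem we may fix $x$, $s$ and the other $Y_j$, and keep the invariance for almost every $(Y_i,Y_{i+1})$.

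Take a unit vector $(\nu_i,\nu_{i+1})$ with nonzero entries. The function $\psi(\xi)=\sum_{j\in\mathcal I}\nu_j^2/(x_j-\xi)$ has a simple zero $\xi_0\in(x_i,x_{i+1})$. For all but countably many $\nu$ we have $1+M^\circ_{22}(\xi_0)\ne0$. Choose values for which the invariance holds, of the form
\[
Y_j=\bigl(t\nu_j+o(1),\ o(1/t)\bigr),\qquad j\in\mathcal I,\quad t\to\infty .
\]
Near $\xi_0$ we have $t^{-2}\det(J-M)\to\psi\,(1+M_{22}^\circ)$. So the determinant has a simple zero tending to $\xi_0$, and by \eqref{MM} this zero is a point $x_k'$.

Taking residues in \eqref{MM}, the vector $h=JY_k'$ satisfies
\[
(J-M(x_k'))h=0,\qquad h^{\top}\partial_\xi M(x_k')\,h=1 .
\]
The second row of the first equation gives $h_2=O(h_1)$. The second equation then gives $t^2h_1^2\to1/\partial_\xi\psi(\xi_0)$, and so $h\to0$. Now
\[
V_k'=\sum_{j\in\mathcal I}\vartheta_jV_j+W^\circ(x_k')h .
\]
The last term disappears in the limit, and so does each $\vartheta_j$ with $j\notin\mathcal I$. Up to sign, $(\vartheta_j)_{j\in\mathcal I}$ tends to the unit vector proportional to $(\nu_j/(x_j-\xi_0))_j$. This vector is orthogonal to $\nu$ because $\psi(\xi_0)=0$.

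Thus $\mu_{x,s}$ is invariant under a dense set of reflections of the plane spanned by $V_i$ and $V_{i+1}$, and by continuity under all of them. As $i$ varies, these generate all the transformations in the statement.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Fix $K$ and let $v$ be a wave with covariance $\im G(E+\ii K/n)$. We first check that $v$ can be truncated to the modes with $|x_j|\le L$. Split it into independent dyadic spectral pieces. The piece at scale $\kappa\ge K$ has covariance $(\im G(z_\kappa))^{1/2}Q_\kappa(\im G(z_\kappa))^{1/2}$. On $\cA_K$, the matrix $Q_\kappa$ has rank $O(\kappa)$ and norm $O(K/\kappa)$. By Wick's formula and Cauchy--Schwarz, the value of $T$ on four pieces has norm
\[
\lesssim N\prod_{i=1}^4\bigl(K\kappa_i^{-1/2}\bigr)^{1/2}.
\]
Summing, the truncation changes $F(v)$ by $O(K^2L^{-1/4})$ in $\|\cdot\|_K$.

Now take $k$ independent waves and pass to the subsequential limit. Their truncations become coefficient vectors $y^1,\dots,y^k$ with independent Gaussian entries of variance $\one(|x_j|\le L)K/(x_j^2+K^2)$. Given $(x,s)$, they are independent of $\bT$. By \eqref{mgood}, their Gram matrix $\Gamma$ tends to $\pi\rho(E)I$ in probability as $L\to\infty$ and then $K\to\infty$.

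By Proposition~\ref{p:rot}, the values of the quartic form on $y^1,\dots,y^k$ have the same joint law as its values on the vectors $\sum_{j\le k}(\Gamma^{1/2})_{lj}V_j$. The latter values tend to $(\pi\rho(E))^2\bT_{llll}$. Proposition~\ref{p:waves} therefore shows that $\sum_lt_l\bT_{llll}$ is Gaussian with variance $\sigma^2(E)|t|^2$ for every $t$. The same holds for any $k$ distinct indices, so the $\bT_{llll}$ are independent $\mathcal N(0,\sigma^2(E))$ variables.

Given $(x,s)$ this sequence is exchangeable, and its limiting empirical law is deterministic. By de Finetti's theorem it is independent of $(x,s)$. All subsequential limits agree, which proves the theorem.\qed

\section{Comparison With Exact Diagonalization Results}\label{s:comp}

\subsection{The histogram}

\begin{proof}[Proof of Theorem~\ref{t:hist}]
Let $f:\R^2\to[0,1]$ be Lipschitz. For every $L$,
\[
\frac1n\sum_kf(\lambda_k,X_k)=\int\frac1L\sum_{0\le n(\lambda_k-E)\le L}f(\lambda_k,X_k)\,dE .
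\]
For each $E$ in the bulk, Theorem~\ref{t:main} and the law of large numbers show that the integrand tends in probability to $\rho(E)\,\E f(E,\sigma(E)\mathsf g)$, as $n\to\infty$ and then $L\to\infty$. The amount by which it falls short of this limit is at most $\rho(E)$. Dominated convergence gives the required lower bound in probability. The same argument for $1-f$ gives the upper bound.
\end{proof}

\subsection{The second moment}

Let $\mathrm{Var}_{\cG}$ be the variance of $\ipr(u_k)$ over the $n-1$ modes of one graph, and put $\bar\sigma^2=\int\sigma^2(E)\rho(E)\,dE$.

\begin{corollary}\label{c:var}
For fixed $d\ge3$ and every $\delta>0$, $\PP(n\,\mathrm{Var}_{\cG}\ge\bar\sigma^2-\delta)\to1$. Moreover
\[
\frac{\bar\sigma^2}{24}>1+\frac{2d-1}{d^2},\qquad\text{and}\qquad\frac{\bar\sigma^2}{24}=1+\frac2d+\frac2{d^2}+O(d^{-3})\quad\text{as }d\to\infty .
\]
The limiting histogram of the $X_k$ is not Gaussian.
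\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{t:hist}, since variance is lower semicontinuous under weak convergence. The fourth moment of $\rho$ is $d(2d-1)$, so the term $r=1$ in \eqref{sigma} averages to $(2d-1)/d^2$. The term $r=2$ averages to
\[
(d(d-1))^{-3}\int(E^2-d)^4\rho(E)\,dE=3d^{-2}+O(d^{-3}),
\]
and the remaining terms sum to $O(d^{-3})$. Finally,
\[
\sigma^2(0)=24\Bigl(1+\frac1{(d-1)(d-2)}\Bigr)<\bar\sigma^2 .
\]
The continuous function $\sigma$ is therefore not constant, and the mixture has kurtosis greater than $3$.
\end{proof}

Thus the variance in \eqref{sphere} is asymptotically too small for every fixed degree. For cubic graphs the true variance is larger by more than half. The relative excess of $\bar\sigma^2$ has an expansion in $1/d$, which is the form of the fit reported in \cite{CD}. That fit also had a constant term, which $\bar\sigma^2$ does not produce.

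\section{Discussion}

Averaging over a sphere, as in \cite{CD}, gives the right law once the sphere is chosen correctly. By Proposition~\ref{p:rot}, the IPR of a bulk eigenvector behaves like that of a uniform unit vector in the span of the neighboring modes. Such a vector has correlation $\omega_E(r)$ between sites at distance $r$, and a uniform vector in the whole zero-sum space has essentially none. These correlations leave the limit $3$ unchanged, but each pair of sites adds $24\,\omega_E(r)^4$ to the variance of $\sum_xv_x^4$.

Our results concern convergence in distribution, at fixed degree and away from the spectral edges. They do not control a vanishing fraction of exceptional modes, such as the two-site eigenvectors found in \cite{CD}. For this reason Corollary~\ref{c:var} is only a lower bound. We expect that $n\,\mathrm{Var}_{\cG}\to\bar\sigma^2$ in probability, but this needs a uniform integrability estimate that we have not proved.

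\appendix

\section{Estimates at the Sampled Edges}\label{a:edge}

This appendix proves Lemma~\ref{l:edge}. To \emph{discard} an endpoint vector means to replace it by waves, using \eqref{dyadic} and \eqref{CS}. On $\Omega$ this costs a factor $O(\log n)$ if $K>n^\alpha$. For smaller $K$ it costs $O(n^{\alpha/2}\log n)$, since $\eta\im G_{yy}(x+\ii\eta)$ increases with $\eta$.

\subsection{Partial traces}

Say that a matrix has \emph{size} at most $\mathsf s$ if, on $\cA_K$, it is a sum or integral of matrices $\mathsf c\im G(z)$ and $(\im G(z))^{1/2}Q(\im G(z))^{1/2}$. Here the points $z\in\cZ(K)$ are deterministic, and $|\mathsf c|$ and $\|Q\|_{\HS}$ have deterministic bounds with total at most $\mathsf s$. If $Y,\tilde Y$ have sizes $\mathsf s,\tilde{\mathsf s}$, then Jensen's inequality and Cauchy--Schwarz give
\begin{equation}\label{size}
\|T(Y,v,\tilde v)\|_K\lesssim\mathsf sN,\qquad\|T(Y,\tilde Y)\|_K\lesssim\mathsf s\tilde{\mathsf s}N
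\end{equation}
for equal or independent waves $v,\tilde v$.

Let $\eta=\im z$ and $\kappa=\kappa(z)$. The matrix $G(z)^2$ is a fixed combination of the derivatives of $\im G$ in the directions $\ii$ and $1+\ii$, which keep $z$ in $\cZ(K)$. Approximate them by one-sided finite differences of order $j\ge1/\varepsilon$ and step $\eta\kappa^{-\varepsilon}$. This writes $\eta G(z)^2$ as a combination of matrices $\im G$ with coefficients $O(\kappa^\varepsilon)$, plus a remainder $Q\im G(z)$. Here $Q$ is a function of $A$ with $|Q|\lesssim\kappa^{-1}\eta|G(z)|$, so $\|Q\|_{\HS}\lesssim1$ because $\im m_n\lesssim1$. Hence $\eta G(z)^2$ has size $O(\kappa^\varepsilon)$.

Integrating from $z$ to $z+\ii n$ shows that $G(z)$ has size $O(n^{2\varepsilon})$. The end term has size $O(1)$ since $\Pi\lesssim\im G(E+\ii)$. This proves (e).

For $z,\tilde z\in\cZ(K)$, the product $G(z)G(\tilde z)$ is the average of $G^2$ over the segment joining them. Also
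\[
G(z)G(\tilde z)^*=\frac{(z-\tilde z)G(z)G(\tilde z)+2\ii\im G(\tilde z)}{z-\overline{\tilde z}},\qquad AG=zG+\Pi .
\]
The covariance $\E_aw\tilde w^{\top}$ of two endpoint vectors is $0$, $G\tilde G/n$ or $GA\tilde G/(nd)$. If their scales are $\kappa$ and $\tilde\kappa$, we conclude that
\begin{equation}\label{covsize}
\E_aw\tilde w^{\top}\text{ has size }O\bigl((\kappa\tilde\kappa)^{-1/2+2\varepsilon}\bigr).
\end{equation}
When four endpoint vectors involve both edges, $\E_aT(w_1,\dots,w_4)$ is either zero or $T$ of two such covariances. This proves (d) in that case.

\subsection{The range $K>n^\alpha$}

If both edges are far from each other and from short cycles, Theorem~\ref{t:local} gives $D\lesssim K^{-b}$. Also $D\lesssim1$ always. So rejection has probability $O(n^{-9/10})$, which proves (a). Discarding the endpoint vector then proves the first part of (c).

\emph{Proof of (b).} Put $\mathsf e=K^{-1+O(\varepsilon)}N$, and note that $n^{-1/2}\le K^{-1+2\varepsilon}$. A value of $T$ with endpoint vectors from both edges has norm $O(\mathsf e)$: discard all but one vector on each edge, and use \eqref{Ward} twice.

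Let $\mathsf V_j$ be the supremum of $\|T(w_1,\dots,w_j,v,\dots,v)\|_K$ over all waves and all endpoint vectors of the first edge. Apply Lemma~\ref{l:IB} to $H=T(\cdot,\dots,\cdot,v,\dots,v)$, with values in $L^2$ of the wave. The right side of \eqref{IB} has norm $O(\mathsf e)$, as one sees by discarding its endpoint vectors and using $\Pi\lesssim\im G(E+\ii)$. For $j\ge3$ the operator in \eqref{IB} is bounded below on constants. For $j=2$ the mean of $H_y$ over $y$ has norm $O(\mathsf e)$ by \eqref{size} and \eqref{covsize}. So $\mathsf V_j$ is bounded by a constant times $\mathsf e$ plus the largest norm of a mixed term.

Fix a large $r$ and call the first edge \emph{good} if the ball of radius $r$ about $a_1$ is a tree. The other edges form a fraction $O((\log n)^2/n)$, and by discarding they contribute $O(\mathsf e)$ to the norm of a mixed term. Let $\epsilon_r$ be a suitable constant multiple of $(d-1)^{-r/2}$. Let $\mathcal E_r$ be the event that the switching is valid, $\cG,\cG'\in\Omega$, and $\min(D,D')\le\epsilon_r$. Given the graph and a good first edge, $\mathcal E_r$ has probability at least $1/2$. A mixed term does not involve the second edge, so we may insert $\one_{\mathcal E_r}$ at the price of a factor $2$.

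Now apply \eqref{inv}. The mixed term becomes a value of $T$ on $\varphi_1'$, $\varphi_4'$ and a wave of $\cG'$. Expand it using Lemma~\ref{l:switch} and \eqref{couple}. The leading term involves both edges. Every other term has a coefficient $O(\epsilon_r)$ or more than $j$ endpoint vectors. Therefore
\[
\mathsf V_j\lesssim\epsilon_r\mathsf V_j+\sum_{i>j}\mathsf V_i+O_r(\mathsf e),
\]
with an implied constant independent of $r$. Taking $r$ large and treating $j=4,3,2$ in turn proves (b).

\emph{Second part of (c).} In case (II) let $z=E+\ii\eta$ with $\eta=K/n$, and let $\Lambda=T(\cdot,v,v,v)$. The mean square gradient of a quartic Gaussian polynomial is at most four times its variance. Hence
\begin{equation}\label{grad}
\|\Lambda G(z)\|_{\HS}^2\lesssim R^2/\eta,\qquad\E_a\ell_1^2\lesssim R^2/K .
\end{equation}
With $\tilde z=z+\ii\eta K^\gamma$, write $G(z)\delta_y=G(\tilde z)\delta_y+G(z)h_y$, where $h_y=(z-\tilde z)G(\tilde z)\delta_y$. By \eqref{Ward}, the first summand contributes $O(K^{-1-\gamma}N^2)$.

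Let $\mathcal Y$ be the set of $y$ with $\|\Lambda G(z)h_y\|>K^{-2\gamma}R/2$. We have $|\langle h_x,h_y\rangle|\lesssim\eta K^\gamma|G_{xy}(\tilde z)|$. Bounding this Gram matrix by its row sums, with Theorem~\ref{t:local}, gives
\[
K^{-4\gamma}R^2|\mathcal Y|\lesssim\sum_{y\in\mathcal Y}\|\Lambda G(z)h_y\|^2\lesssim R^2K^\gamma\bigl(|\mathcal Y|^{1/2}+K^{-b}|\mathcal Y|\bigr).
\]
Since $5\gamma<b$, it follows that $|\mathcal Y|\lesssim K^{10\gamma}$. These vertices contribute $O(K^{11\gamma}N^2/n)$, which is small enough.

\subsection{The range $K\le n^\alpha$}

Let $P$ be the spectral projection onto $|\lambda-E|\le n^{-1+12\alpha}$. On $\Omega$ it has rank $O(n^{12\alpha})$. Let $Q$ be a Hilbert space valued quadratic form in the variables $\sqrt n\,u_k(a_i)$ from this window. Since $24\alpha<b$, Theorem~\ref{t:HHW}(ii) gives, on $\Omega\cap\Xi$,
\begin{equation}\label{HW}
\E_a\|Q-\E_aQ\|^2\lesssim\|Q\|_{\HS}^2 .
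\end{equation}

\emph{Proof of (a).} Let $|\re z-E|\le2\im z$ and $\kappa(z)\le n^{6\alpha}$, and put $\tilde z=E+\ii n^{-1+6\alpha}$. Write
\[
(1-P)G(z)=(1-P)\bigl(G(z)-G(\tilde z)\bigr)+G(\tilde z)-PG(\tilde z).
\]
The first matrix is dominated by $O(n^{-6\alpha})\im G(E+\ii n^{-1+12\alpha})$, so its entries are $O(n^{-6\alpha})$. At the sampled edges the other two have variance $O(n^{-4\alpha})$, by Theorem~\ref{t:local} and \eqref{HW}. Applying \eqref{HW} to $PG(z)$ as well, we obtain on $\Omega\cap\Xi$
\begin{equation}\label{var}
\E_a\|g-\E_ag\|^2\lesssim\sum_k\frac1{n^2|\lambda_k-z|^2}+n^{-4\alpha}.
\end{equation}
This remains true if any eigenvalues in the window are omitted from both sides. The full sum equals $\im m_n/\kappa(z)$. Moreover
\[
\E_ag=m_nI+\tilde m_nS,\qquad\tilde m_n=(1+zm_n-1/n)/d .
\]
Use subharmonicity on each dyadic part of $\cZ(K)$, and Theorem~\ref{t:local} above scale $n^{6\alpha}$. With \eqref{mgood} this gives $\E_aD^2\lesssim K^{-4\gamma}$. Markov's inequality bounds the rejection probability.

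\emph{Proof of (b).} If one endpoint vector $w$ in a value of $T$ is replaced by $(1-P)w$, the norm is $O(n^{-4\alpha}N)$. Indeed, \eqref{Ward} at scale $n^{12\alpha}$ gains $n^{-6\alpha}$, and we can discard the other endpoint vectors. So we may insert $P$ freely. For two endpoint vectors of scales $\kappa$ and $\tilde\kappa$, \eqref{HW}, \eqref{size} and \eqref{covsize} then give
\begin{equation}\label{two}
\|T(w,\tilde w,v,\tilde v)\|_K\lesssim\bigl((\kappa\tilde\kappa)^{-1/2+2\varepsilon}+n^{-4\alpha}\bigr)N .
\end{equation}
If there are three or four endpoint vectors, expand each by \eqref{dyadic}. In every term keep the two pieces of largest scales $\kappa\ge\tilde\kappa$, and replace the others by waves using \eqref{CS}. This costs $O(1+D)$, after which \eqref{two} applies. For given dyadic $\kappa,\tilde\kappa$ there are $O(\log^2\tilde\kappa)$ terms. Summing proves both assertions of (b). The case of a single endpoint vector is \eqref{Ward}.

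\emph{Proof of (c).} With $P$ inserted, $\ell_1^2$ is a maximum of boundedly many nonnegative quadratic forms. So \eqref{HW} gives $\E_a\ell_1^4\lesssim(\E_a\ell_1^2)^2$. The first claim follows from (a) by Cauchy--Schwarz. The second follows from \eqref{grad} and $\ell_1^2\,\one(\ell_1>u)\le\ell_1^4/u^2$.

\emph{Proof of (d).} Insert $P$ and expand in eigenvectors. There are $O(n^{48\alpha})$ terms. By \eqref{CS}, each coefficient has norm $O(n^{24\alpha}N)$. Replacing the fourth moments by Gaussian ones thus costs $O(n^{72\alpha-b}N)$. Wick's formula leaves three values of $T$ on pairs of covariances, and \eqref{size} and \eqref{covsize} bound them.

\emph{Proof of (f).} Fix $z\in\cZ(K_*)$ with $\kappa=\kappa(z)\le n^\alpha$, and switch a uniform graph once. By \eqref{var} and \eqref{inv}, outside a subset of $\Omega$ of probability $O(\kappa^{-1/2})$, the matrices $g$ and $g'$ are within $O(\kappa^{-1/4}(1+|m_n|)^{1/2})$ of $m_nI+\tilde m_nS$ and $m_nI+\tilde m_nS'$. Here we used the interlacing bound $|m_n'-m_n|\lesssim1/\kappa$. Substituting in \eqref{gg} gives the equation used in \cite{HHW},
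\[
|\tilde m_n^2-\tilde m_n-m_n^2|\lesssim\kappa^{-1/4}(1+|m_n|)^{3/2}.
\]
The quadratic in $m_n$ on the left has leading coefficient $z^2/d^2-1$, which is bounded away from zero. One root is $m+O(1/n)$. The other is close to $\bar m$, in the lower half plane. Hence $|m_n-m|\lesssim\kappa^{-1/4}$.

Take a dyadic $\kappa$ between $K$ and $n^\alpha$. Apply this estimate on a net of relative spacing $\kappa^{-3\gamma}$ among the points of scale about $\kappa$ and the times $K'\le2\kappa$. The net has $O(\kappa^{9\gamma})$ elements. Between its points we use $|\partial_zm_n|\le\im m_n/\im z$, interlacing, and a Poisson tail bound on the number of jumps. This proves \eqref{mgood} at scale $\kappa$, except with probability $O(\kappa^{9\gamma-1/2})$. Theorem~\ref{t:local} covers scales above $n^\alpha$.

Finally, the process never leaves $\Omega$, and it visits $\Xi^c$ during the last $n^\alpha$ units of time with probability $O(n^{\alpha-b})$. Summing over $\kappa$ proves (f).\qed

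\section{Evaluation at the Starting Scale}\label{a:start}

This appendix proves Lemma~\ref{l:start}. Throughout, $K=K_0$ and $z\in\cZ(K)$, and all expectations include $\one_\Omega$. Note that $n/K^2\to0$.

\subsection{Off-diagonal entries}

Let $H(w_1,\dots,w_4)=\sum_x\prod_iw_i(x)$, with spectral parameters $z,z,\bar z,\bar z$. Then $\tau=|\zeta|^4$ and $H_y=\sum_x|G_{xy}|^4\lesssim n/K$. Put $\mathsf V=\E H_{a_1}$.

Consider the expectation of a mixed term. Rejected switchings contribute $O(n^{-9/10}\cdot n/K)=o(1)$. On accepted ones, \eqref{inv} and Lemma~\ref{l:switch} replace $\varphi_2$ by $\varphi_4$ with error $o(\mathsf V)$. By independence of the two edges,
\[
\E\sum_x|\varphi_1(x)|^2|\varphi_4(x)|^2\lesssim n/K^2 .
\]
Cauchy--Schwarz now shows that each mixed term has expectation $o(1+\mathsf V)$. The right side of \eqref{IB} has expectation $(1-\tau^2)|m|^4+o(1)$. Therefore
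\begin{equation}\label{fourth}
\E\,\frac1n\sum_{x,y}|G_{xy}|^4=|m|^4\frac{1+\tau}{1-(d-1)\tau}+o(1).
\end{equation}
The main term is exactly the corresponding sum on the tree. By Theorem~\ref{t:local}, pairs at distance at most $r$ account for all of it as $r\to\infty$, so the distant pairs are negligible. For $C=\im G(E+\ii K/n)$ we conclude that
\begin{equation}\label{varlim}
\frac{24}n\sum_{x,y}C_{xy}^4\longrightarrow(\pi\rho(E))^4\sigma^2(E)\quad\text{in probability}.
\end{equation}

\subsection{Diagonal entries}

Let $h_y=G_{yy}-m$, and for an edge $xy$ put
\[
\chi_{xy}=(1+\zeta^2)(G_{xy}-m\zeta)-\zeta(h_x+h_y).
\]
Then $\chi_{a_1a_2}$ is the $(1,2)$ entry of $(I-\zeta S)\Delta(I-\zeta S)$. The resolvent equation gives
\[
\zeta\sum_{y\sim x}\chi_{xy}=\bigl[(1+(d-1)\zeta^4-\zeta^2A)h\bigr]_x+O(1/n).
\]
Since $E$ is in the bulk, $1-(d-1)\zeta^2$ is bounded away from zero. Lemma~\ref{l:IB} thus yields $\E|h_{a_1}|^p\lesssim\E|\chi_{a_1a_2}|^p+1/n$ for $p=2,4$.

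Fix a large $r$. The first edge fails to be good with probability $O_r(1/n)$, because the expected number of cycles of bounded length is bounded. On good edges insert $\one_{\mathcal E_r}$ and apply \eqref{inv}, as in Appendix~\ref{a:edge}. By \eqref{dDelta}, $\chi_{a_1a_2}$ becomes a bounded combination of entries of $G$ between the two edges, plus $O(\epsilon_r\|\Delta\|)$. Each entry of $\Delta$ is in turn a bounded combination of such entries and of values of $h$ and $\chi$. Hence
\[
\E|\chi_{a_1a_2}|^p\lesssim O_r(1/n)+\E|G_{a_1a_3}|^p+\epsilon_r^p\,\E|\chi_{a_1a_2}|^p .
\]
Absorb the last term, and use the Ward identity and \eqref{fourth}. We obtain
\begin{equation}\label{diag}
\E|G_{a_1a_1}-m|^2\lesssim1/K,\qquad\E|G_{a_1a_1}-m|^4\lesssim1/n .
\end{equation}

\subsection{The chaos expansion}

Let $C$ be as in \eqref{cov}, let $c_x=C_{xx}-n^{-1}\tr C$, and let $\Theta_{xy}=C_{xy}^2$. On $\Omega$ we have $\tr C\lesssim n$ and $\|C\|+\|\Theta\|\lesssim n/K$. The definition of $T$ gives
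\[
T(C,\cdot,\cdot)=n^{-1/2}\Bigl(\diag(c)-\frac2nC\Bigr),\qquad T(C,C)=n^{-1/2}\Bigl(|c|^2-\frac2n\tr C^2\Bigr).
\]
Expand $F(v)$ in Wiener chaoses, conditionally on $\cG$. The constant term is $3T(C,C)$. By \eqref{diag} it is bounded in $L^2$ and tends to zero in $L^1$. The second chaos has variance
\[
\lesssim n^{-1}\bigl(\langle c,\Theta c\rangle+n^{-2}\tr C^4\bigr),
\]
whose expectation is $O(n/K^2)$. In the fourth chaos, the part coming from $|v|^4$ has variance $\lesssim n^{-3}(\tr C^2)^2\lesssim n/K^2$.

What remains is $n^{-1/2}\sum_x{:}v_x^4{:}$, with variance $24n^{-1}\sum C_{xy}^4$. By \eqref{fourth} this has bounded expectation, so $N(K_0)\lesssim1$.

The squared norm of the middle contraction of its kernel is
\[
n^{-2}\tr\Theta^4\le n^{-2}\|\Theta\|^2\sum_{x,y}C_{xy}^4,
\]
which is $O(n/K^2)$ in probability. By Cauchy--Schwarz, the other two contractions have squared norm at most $n^{-2}(\tr\Theta^4)^{1/2}\sum C_{xy}^4$, which also tends to zero. The fourth moment theorem \cite{NP} states that, in a fixed chaos, convergence of the variance and vanishing of these contractions imply convergence to a Gaussian. With \eqref{varlim}, this proves the lemma.\qed

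\begin{thebibliography}{99}
\bibitem{FM} Y. V. Fyodorov and A. D. Mirlin, Mesoscopic fluctuations of eigenfunctions and level-velocity distribution in disordered metals, \emph{Phys. Rev. B} \textbf{51} (1995) 13403.
\bibitem{CD} T. B. P. Clark and A. Del Maestro, Moments of the inverse participation ratio for the Laplacian on finite regular graphs, arXiv:1506.02048.
\bibitem{BHY} P. Bourgade, J. Huang and H.-T. Yau, Eigenvector statistics of sparse random matrices, \emph{Electron. J. Probab.} \textbf{22} (2017).
\bibitem{BS} \'A. Backhausz and B. Szegedy, On the almost eigenvectors of random regular graphs, \emph{Ann. Probab.} \textbf{47} (2019) 1677.
\bibitem{Elon} Y. Elon, Gaussian waves on the regular tree, arXiv:0907.5065.
\bibitem{HY} J. Huang and H.-T. Yau, Spectrum of random $d$-regular graphs up to the edge, \emph{Comm. Pure Appl. Math.} \textbf{77} (2024) 1635.
\bibitem{HHW} Y. He, J. Huang and X. Wang, Bulk universality of random regular graphs, arXiv:2610.08127.
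\bibitem{OAI} OpenAI, GOE bulk universality for fixed-degree random regular graphs, preprint (2026), github.com/openai/math.
\bibitem{BM} P. Breuer and P. Major, Central limit theorems for non-linear functionals of Gaussian fields, \emph{J. Multivariate Anal.} \textbf{13} (1983) 425.
\bibitem{BHKY} R. Bauerschmidt, J. Huang, A. Knowles and H.-T. Yau, Bulk eigenvalue statistics for random regular graphs, \emph{Ann. Probab.} \textbf{45} (2017) 3626.
\bibitem{HL} J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, \emph{Probab. Theory Related Fields} \textbf{175} (2019) 209.
\bibitem{An} N. Anantharaman, Quantum ergodicity on regular graphs, \emph{Comm. Math. Phys.} \textbf{353} (2017) 633.
\bibitem{HMY} J. Huang, T. McKenzie and H.-T. Yau, Ramanujan property and edge universality of random regular graphs, arXiv:2412.20263.
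\bibitem{HYnotes} J. Huang and H.-T. Yau, Lecture notes on edge universality for random regular graphs, arXiv:2602.00975.
\bibitem{CW} A. Carbery and J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$, \emph{Math. Res. Lett.} \textbf{8} (2001) 233.
\bibitem{NP} D. Nualart and G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, \emph{Ann. Probab.} \textbf{33} (2005) 177.
\end{thebibliography}
\end{document}
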